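# An Additive Integrality Gap Bound for the Single Facility Line Restoration Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The single facility line restoration problem asks for a cheapest integer assignment of spare facilities that lets the flow on any one failed edge be rerouted between the ends of that edge. Balakrishnan, Magnanti, Sokol and Wang described the convex hull of the problem on a single cut, and observed small integrality gaps on whole networks. We prove a worst-case bound for whole networks.

Let $LP$ be the value of the linear programming relaxation. Let $W>0$ be the cost of a connected spanning subgraph in which no protected edge is a bridge. For arbitrary nonnegative demands, costs and idle capacities, we find in polynomial time a solution of cost at most $LP+O(W\log^2(2+LP/W))$.

Suppose also that idle capacity is not used, that the protected edges form a connected subgraph, and that each of them carries at least $D\ge2$ facilities' worth of flow. Then the integrality gap and the approximation ratio are $1+O(\log^2D/D)$, regardless of the size of the network and of the largest demand. Up to the factor $\log^2D$, this is best possible for the gap and, unless P = NP, for the ratio.

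## 1. Motivation

A carrier that protects its network against cable cuts must buy spare capacity in whole facilities. Planners usually begin with a fractional design, and so they need to know how much more an integer design can cost.

Balakrishnan, Magnanti, Sokol and Wang [1] gave two answers for line restoration. Their Theorem 6.5 describes the integer hull exactly when the model is restricted to one cut. For entire networks their evidence is computational: on random instances with demands between 1 and 100 and facilities of unit capacity, the average gap of the linear relaxation was at most 0.1%. The single-cut theorem does not account for this observation, since it does not control the interaction of different cuts.

This paper (i) bounds the difference between the integer hull and its relaxation on every network, (ii) attains the bound with a polynomial algorithm, and (iii) shows that the resulting ratio is nearly best possible when idle capacity is unused and the protected edges are connected.

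Section 2 introduces terminology and reviews earlier work, and Section 3 gives the model. Section 4 contains the lower bounds and Section 5 the main results. Section 6 develops the algorithm, and Section 7 concludes. The proofs appear in Appendix A.

## 2. Introduction and literature review

### 2.1. Terminology

Let $G=(N,E)$ be a connected undirected graph with $n\ge2$ nodes, possibly with parallel edges. The edges in $\bar E\subseteq E$ are *protected*, and we assume that none of them is a bridge. A *backbone* is a connected spanning subgraph $T$ in which no protected edge is a bridge. One facility on each edge of a backbone can restore one facility's worth of flow after any single failure.

We write $\delta(U)$ for the edges with exactly one end in $U\subseteq N$, and $\chi(H)$ for the incidence vector of the edges of $H$. Logarithms have base 2, and all implied constants are absolute.

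### 2.2. Problem description

Each protected edge $e$ carries a working flow $d_e$. When $e$ fails, this flow must travel between the ends of $e$ on the other edges, and it may split among several routes. An edge $f$ offers idle capacity $\beta_f$ at no cost, and any number of facilities of capacity $b$ at cost $c_f$ each. The *single facility line restoration problem* (*SFLR*) is to survive every single failure at minimum cost. All data are nonnegative and rational.

### 2.3. Previous contributions

Sakauchi, Nishimura and Hasegawa [18] used the cutset model that we adopt. Magnanti and Wang [17], Bienstock and Muratore [2], and Balakrishnan et al. [1] studied its single-cut polyhedra. Chekuri et al. [4] gave a constant-factor approximation for allocating backup capacity against one edge failure.

The closest results on vanishing gaps concern edge-connectivity. Jain [9] obtained a factor of 2 for arbitrary requirements. Karger's randomized rounding [10] gives a ratio near 1 when the requirements on all cuts are large compared with $\log n$. For a uniform requirement $k$, with multiple copies of edges allowed, Karlin et al. [11] obtained $1+O(1/\sqrt k)$. Hershkowitz, Klein and Zenklusen [8] improved this to $1+10/k$, and Kumar and Swamy [13] to $1+3/k$.

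The results for uniform requirements do not cover line restoration. Capacity on $e$ is lost when $e$ fails, so the connectivity required between its ends grows with the capacity installed on it. The requirements are therefore nonuniform even when all demands are equal. We know of no published guarantee for *SFLR* with general costs that tends to 1 independently of $n$.

Our proof borrows several ideas:

- Alternating between grouping and basic solutions comes from Karmarkar and Karp [12].
- Grouping along a tree is used by Chekuri, Khanna and Shepherd [5].
- Our virtual capacity resembles the ghost values of [8].
- Charging many length scales to one spanning tree is a theme of work on light spanners [3, 14].
- Rounding one binary digit at a time is standard in discrepancy theory [16].
- Our short argument for equal costs follows the counting approach of Gabow et al. [6].

## 3. Mathematical formulation

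Divide $d$ and $\beta$ by $b$, so that all quantities are measured in facilities. By the max-flow min-cut theorem, the linear relaxation of *SFLR* is the set $P$ of vectors $x\ge0$ satisfying

$$(x+\beta)(\delta(U)\setminus e)\ge d_e\qquad\text{for all }U\subseteq N\text{ and }e\in\bar E\cap\delta(U).\tag{3.1}$$

Let $Y=P\cap\mathbb Z^E$, and let $LP$ be the minimum of $c(x)=\sum_fc_fx_f$ over $P$. The *distinct system* of [1] has $\beta=0$. Their *integrated system* is a special case of general $\beta$.

Let $P^{\rm cut}$ consist of the vectors whose restriction to each cut lies in the integer hull of that cut's constraints. Equivalently, $P^{\rm cut}$ imposes the description in Theorem 6.5 of [1] on all cuts at once. Then

$$\operatorname{conv}(Y)\subseteq P^{\rm cut}\subseteq P.$$

## 4. Problem complexity

The next proposition limits what any extension of the single-cut theorem can achieve.

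**Proposition 4.1.** *Consider distinct systems whose protected edges form a connected spanning subgraph and all have demand $D$.*

*(i) For every odd $D$, some instance with unit costs has a backbone of cost 4, minimum cost $5D/2$ over $P^{\rm cut}$, and minimum cost at least $(5D+1)/2$ over $Y$.*

*(ii) For some $\varepsilon_0>0$, no polynomial algorithm has approximation ratio $1+\varepsilon_0/D$, with $D$ part of the input, unless P = NP.*

**Proof.** See Appendix A.

## 5. Polyhedral results

**Theorem 5.1.** *Given an instance of SFLR and a backbone of cost $W>0$, a deterministic polynomial algorithm finds $y\in Y$ with*

$$c(y)\le LP+O\Big(W\cdot\min\big\{\log n,\ \log^2(2+LP/W)\big\}\Big).$$

*If all edge costs are equal, it finds $y\in Y$ with $c(y)\le LP+O(W)$.*

**Proof.** See Appendix A.

If $W=0$, a multiple of the backbone is a feasible solution of cost zero. The theorem yields the following description of the whole integer hull, which does not involve costs.

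**Corollary 5.2.** *There is an absolute constant $C$ such that, for every instance, backbone $T$, point $x\in P$ and $0<\varepsilon\le1/2$,*

$$(1+\varepsilon)x+C\log^2(1/\varepsilon)\,\chi(T)\in\operatorname{conv}(Y).$$

**Proof.** See Appendix A.

**Theorem 5.3.** *Suppose that $\beta=0$, that the protected edges form a connected subgraph, and that $d_e\ge D\ge2$ for all $e\in\bar E$. A deterministic polynomial algorithm finds $y\in Y$ with $c(y)\le\alpha\,LP$, where*

$$\alpha=1+O\left(\frac{\min\{\log n,\ \log^2D\}}{D}\right).$$

*Consequently $\alpha P\subseteq\operatorname{conv}(Y)\subseteq P^{\rm cut}\subseteq P$. If the protected edges also span $N$ and all costs are equal, the algorithm achieves ratio $1+O(1/D)$.*

**Proof.** See Appendix A.

**Remark.** Proposition 4.1(i) shows that both bounds for equal costs have the right order. For general costs, Theorem 5.3 is within a factor $O(\log^2D)$ of the best possible error.

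## 6. Solution procedures

The algorithm sorts the fractional edges into length scales. Rounding one scale needs a constant amount of extra capacity along a tree, but we cannot afford a new tree for each scale. We therefore let many scales share the same extra capacity, and we make their errors cancel.

### 6.1. Prices and states

Fix a backbone $T$ of cost $W>0$. Let $x^*$ be an optimal point of $P$, with support $E^*$, and let $\mu_{U,e}\ge0$ be optimal dual multipliers for (3.1). Put $\pi_e=\sum_U\mu_{U,e}$, with $\pi_e=0$ for unprotected edges. The *length* of an edge is $\operatorname{len}(f)=c_f+\pi_f$.

We also use *virtual edges*, which may join any two nodes. For a path $S$, let $\langle S\rangle$ be a unit of capacity on a virtual edge joining its ends. For a signed vector $w$ on real and virtual edges, define its cut values and its *price* by

$$w[U]=w(\delta(U)),\qquad \ell(w)=\sum_{U,e}\mu_{U,e}\,w[U].$$

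Dual feasibility and complementary slackness give

$$\ell(\chi(f))\le\operatorname{len}(f),\quad\text{with equality for }f\in E^*.\tag{6.1}$$

Every set $\delta(U)\setminus e$ in (3.1) meets $T$. Summing the dual constraints over $T$ gives $\sum\mu_{U,e}\le W$. Hence

$$\sum_e\pi_e\le W,\qquad\operatorname{len}(T)\le2W,\qquad\operatorname{len}(f)\le W\ \text{ for }f\in E^*.\tag{6.2}$$

The rest of this section uses only (6.1) and (6.2), and so it remains valid if $d$ and $\beta$ are rescaled.

Fix $x\in P$. A *state* is a nonnegative vector $w$ on real and virtual edges. It is *safe* if

$$w[U]\ge d_e+\beta_e+x_e\qquad\text{for all }U\text{ and }e\in\bar E\cap\delta(U).$$

The state $x+\beta$ is safe. We will modify it while keeping it safe, and then recover a feasible point by the following lemma.

**Lemma 6.1.** *Let $\lfloor x\rfloor\le z\le\lceil x\rceil$, with $z=x$ outside $E^*$. Suppose that $w=\beta+z+a+h$ is safe, where $0\le a\le A\chi(R)$ for some $R\subseteq E$ and $A\ge0$, and $h$ is a nonnegative combination of incidence vectors of unions of cycles in $G$. Then*

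$$x'=z+A\chi(R)+2h+(A+1)\chi(T)$$

*belongs to $P$, and*

$$c(x')\le c(x)+\ell(w)-\ell(x+\beta)+Ac(R)+2c(h)+(A+2)W.$$

**Proof.** See Appendix A.

### 6.2. Grouping

**Lemma 6.2.** *Suppose that a safe state is the sum of a fixed nonnegative vector and variables in $[0,1]$ on edges whose ends lie among $\nu$ nodes. We can choose new values in $[0,1]$, at most $2\nu$ of them fractional, without losing safety or raising the price.*

**Proof.** See Appendix A.

Suppose that $m$ fractional edges have their ends in at most $\nu$ components of a forest $Z$. Root these components and pass the $2m$ ends upward from the leaves. A node that holds at least 32 ends, or a root that holds any, keeps them and becomes their *representative*. There are at most $m/16+\nu$ representatives, and fewer than 32 ends cross each forest edge.

A *grouping step* has three parts:

1. Move the fractional part of each edge to a virtual edge joining the representatives of its ends.
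2. Apply Lemma 6.2 to these variables.
3. Move the new values back to the original edges.

Afterwards at most $m/8+2\nu$ of the edges are fractional. An edge changes its contribution to a cut only if the cut separates one of its ends from that end's representative. Each of the two moves therefore changes the state by a vector $\eta$ with

$$|\eta[U]|\le32\,\chi(Z)[U]\qquad\text{for all }U.\tag{6.3}$$

We accompany each move with a *compensation*, a further change that prevents any cut value from decreasing. The simplest compensation is $32\chi(Z)$.

### 6.3. A sequence of trees

Let $F\subseteq E^*\setminus T$ be a set of edges that are fractional in $x$. For $\Lambda\ge2$, call $F$ *$\Lambda$-separated* if it is partitioned into nonempty *levels* $F_1,\dots,F_J$, with numbers $s_j>0$ such that

$$s_j/2<\operatorname{len}(f)\le s_j\ \text{ for }f\in F_j,\qquad s_{j+1}\ge\Lambda s_j.$$

Fix a root node. Let $X_j$ consist of the root and the ends of the edges in $F_j\cup\dots\cup F_J$. We construct trees $\tau_1,\dots,\tau_{J+1}$ such that $\tau_j$ contains $X_j$ and has all its leaves in $X_j$. In particular, $\tau_{J+1}$ is the root alone.

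The *key nodes* of $\tau_j$ are the nodes of $X_j$ and the nodes of degree at least three. They divide $\tau_j$ into paths called *strands*. There are at most $2|X_j|$ key nodes and at most $2|X_j|$ strands.

In the graph $\Gamma_j=\tau_j\cup F_j$, we measure *distance* by length, except that edges of $F_j$ count twice. A node of $\tau_{j+1}$ is *deep* if its distance along $\tau_{j+1}$ from every key node of $\tau_{j+1}$ is at least $16s_j$.

**Lemma 6.3.** *We can construct $\tau_1\subseteq T$ and $\tau_{j+1}\subseteq\Gamma_j$ with the following properties, where $K_j=\tau_{j+1}\cap F_j$ and $R_j=E(\tau_j)\setminus E(\tau_{j+1})$.*

*(i) The sets $R_j$ partition $R=E(\tau_1)\cup K_1\cup\dots\cup K_J$. Moreover, $\sum_j\operatorname{len}(K_j)\le2W$ and $\operatorname{len}(R)\le4W$.*

*(ii) If $u$ is deep and $v\in\tau_{j+1}$ is within distance $8s_j$ of $u$ in $\Gamma_j$, then $v$ is interior to the strand of $u$, at distance less than $16s_j$ from $u$ along it.*

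**Proof.** See Appendix A.

An interior node of a strand of $\tau_j$ has degree two in $\Gamma_j$ and is not in $X_{j+1}$. Hence each strand of $\tau_j$ lies entirely in $\tau_{j+1}$ or entirely in $R_j$. Also, each key node of $\tau_{j+1}$ is a key node of $\tau_j$. We call the strands of $\tau_j$ and the edges of $K_j$ the *links* of level $j$. Every strand of $\tau_{j+1}$ is a sequence of these links.

Add strands from $R_j$ to $\tau_{j+1}$ to form a tree containing all key nodes of $\tau_j$. Deleting the edges of $\tau_{j+1}$ from this tree leaves one component at each node $v$ of $\tau_{j+1}$. We call it the *bush* at $v$, and we say that its nodes *project* to $v$.

An edge of $F_j$ is *aligned* if both its ends project to interior nodes of the same strand of $\tau_{j+1}$. Otherwise it is *transversal*.

### 6.4. Transversal edges

**Lemma 6.4.** *For each level $j$ we can find an integer $\nu_j$ and a union $H_j$ of cycles of $\Gamma_j$ such that:*

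*(i) the ends of the transversal edges lie in at most $4\nu_j$ components of the graph $(N,H_j\cup R_j)$;*

*(ii) $\operatorname{len}(H_j)\le\operatorname{len}(R_j)+10\nu_js_j$;*

*(iii) $\sum_j\nu_js_j=O(W+\operatorname{len}(F)/\Lambda)$.*

**Proof.** See Appendix A.

**Module T.** Apply a grouping step to the transversal edges of $F_j$, using a spanning forest of $(N,H_j\cup R_j)$. Compensate each move with $32(\chi(H_j)+\chi(R_j))$. Then round up $8\nu_j$ of the transversal edges that remain fractional, or all of them if fewer remain.

At most one eighth of the transversal edges stay fractional.

### 6.5. Aligned edges

We process the levels in the order $J,\dots,1$ and maintain the following invariant, with $M=1000$.

**Invariant.** Before level $j$, the state contains a reserve $(M+\theta_S)\langle S\rangle$ for each strand $S$ of $\tau_{j+1}$, where $|\theta_S|\le192$.

Fix such a strand $S$. Its *path links* are the links along $S$. Its *bush links* are the links in the bushes at interior nodes of $S$. Replace each of these links by a virtual edge joining its ends, and call the resulting tree $Q$. The edges aligned with $S$ have both ends in $Q$. Define

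$$\Delta_S=\chi(Q)-\langle S\rangle.$$

Adding $\Delta_S$ to the state transfers one unit of reserve from $S$ to every link of $Q$.

For a path link $p$, let $U_p$ be one side of $Q-p$. For a signed vector $\eta$ on pairs of nodes of $Q$, let $\lambda_\eta$ have value $\eta[U_p]$ on each path link $p$ and value zero elsewhere.

**Lemma 6.5.** *We have $\Delta_S[U]\ge0$ for all $U$. If $|\eta[U]|\le\gamma\,\chi(Q)[U]$ for all $U$, then*

$$0\le(\eta+4\gamma\Delta_S-\lambda_\eta)[U]\le8\gamma\,\Delta_S[U]\qquad\text{for all }U.$$

**Proof.** See Appendix A.

Thus $4\gamma\Delta_S-\lambda_\eta$ is a compensation for $\eta$. We use it throughout the next module.

**Module A.** For each strand $S$ of $\tau_{j+1}$, perform the following steps on the edges aligned with $S$.

1. Choose the upward direction if $\theta_S\ge0$ and the downward direction otherwise. Let $\rho_f$ be the distance from $x_f$ to the next integer in that direction. For a path link $p$, let $\mathcal A_p$ be the set of aligned edges whose path in $Q$ contains $p$. Find a componentwise minimal vector $u$ with
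$$0\le u\le\rho,\qquad u(\mathcal A_p)\ge\min\{64,\rho(\mathcal A_p)\}\ \text{ for every path link }p.$$
Shift each edge $f$ by $u_f$ in the chosen direction, and compensate with $\gamma=128$.
2. Take the union of the paths in $Q$ of the aligned edges that are still fractional, and call its components *pieces*. If a piece has fewer than 16 such edges, round them down. Otherwise apply a grouping step to them, with the piece as the forest. Perform all first moves and roundings together, and later all return moves together. Compensate each of these two changes with $\gamma=32$.
3. Add $(M+\theta_S-768)\Delta_S$, which exhausts the reserve on $S$.

Finally, give reserve $M$ to each strand of $\tau_j$ that belongs to none of the trees $Q$. Turn the reserve on each link of $K_j$ into real capacity on that edge.

**Lemma 6.6.** *Module A keeps the state safe and establishes the invariant for $\tau_j$. It places at most $1192$ units on each edge of $K_j$ and leaves at most one quarter of the aligned edges fractional. Over all levels it raises the price by $O(W)$.*

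**Proof.** See Appendix A.

### 6.6. The complete procedure

A *sweep* applies Modules T and A to levels $J,\dots,1$. It then replaces the reserve on each strand of $\tau_1$ by the same amount of real capacity on every edge of that strand, and applies Lemma 6.1.

**Proposition 6.7.** *Let $x\in P$ and let $F$ be $\Lambda$-separated. A sweep produces $x'\in P$ in which at most one quarter of each level is fractional, and*

$$c(x')\le c(x)+O(W+\operatorname{len}(F)/\Lambda).$$

*The vector $x'-x$ is supported on $T\cup F$ and is integral outside $F$.*

**Proof.** See Appendix A.

**Algorithm Summary**

Solve the relaxation and its dual. Choose the least integer $I\ge0$ with $2^{-I}c(E)\le W$, and round $x^*$ up to multiples of $2^{-I}$. For $i=I,\dots,1$, do the following.

1. Multiply the current point, $d$ and $\beta$ by $2^{i-1}$.
2. Round up the edges of $T$ and the edges of length zero. Let $F^0$ be the set of edges that remain fractional, and put $t=\lceil\log(2+\operatorname{len}(F^0)/W)\rceil$.
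3. Divide $F^0$ into $t$ classes according to $\lceil\log\operatorname{len}(f)\rceil\bmod t$. Each class is $2^t$-separated.
4. Make $t$ passes. In each pass, apply one sweep to the fractional edges of each class in turn.
5. Round up the remaining fractional edges and undo the scaling.

## 7. Conclusions

We have supplemented the exact single-cut description of [1] with an approximate description of the integer hull on every network. The additive bound holds for both spare capacity systems. For distinct systems with connected protected edges, the relative gap is $O(\log^2D/D)$, and it can be $\Omega(1/D)$ even after all single-cut inequalities are added.

The constants are large, so the algorithm improves on constant-factor methods only for large demands, and we make no computational claim. We do not know whether the logarithmic factors are necessary. Nor do we prove Theorem 5.3 for disconnected sets of protected edges.

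## A. Proofs

**Proof of Proposition 4.1.**

(i) Partition the complete graph on five nodes into two 5-cycles, and protect one of them. Four edges of the other cycle form a backbone. Put $D/2$ on each unprotected edge.

Every cut contains two unprotected edges $f$ and $g$. On that cut, our vector dominates the average of the feasible integer points $D\chi(f)$ and $D\chi(g)$. It therefore lies in $P^{\rm cut}$. Every point of $P$ has capacity at least $D$ at each node, and so costs at least $5D/2$. An integer point costs at least $\lceil5D/2\rceil$.

(ii) Theorem 1.4 of [8] gives an $\varepsilon_0>0$, which we may take below 1, such that no polynomial algorithm approximates the smallest $k$-edge-connected spanning multisubgraph within $1+\varepsilon_0/k$ unless P = NP. Here $k$ is part of the input.

Given an instance with unit costs, add a spanning tree of new protected edges, each with demand $D=k$ and cost $2kn$. The optimum is at most $k(n-1)$, so no solution within a factor 2 of optimal buys a new edge. On the old edges, (3.1) is exactly $k$-edge-connectivity. ∎

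**Proof of Lemma 6.1.**

Let $e\in\bar E\cap\delta(U)$. Safety gives

$$w(\delta(U)\setminus e)\ge d_e+x_e-z_e-a_e-h_e\ge d_e-(A+1)-h_e.$$

A cycle through $e$ crosses the cut again, so $h(\delta(U)\setminus e)\ge h_e$. The set $\delta(U)\setminus e$ also meets $T$. The second copy of $h$ and the $A+1$ copies of $T$ thus cover the deficit.

By (6.1) and (6.2),

$$c(z-x)=\ell(z-x)-\sum_f\pi_f(z_f-x_f)\le\ell(z-x)+W.$$

Since $a$ and $h$ are nonnegative, $\ell(z-x)\le\ell(w)-\ell(x+\beta)$. The cost bound follows. ∎

**Proof of Lemma 6.2.**

Take a basic solution that minimizes the price subject to safety. Absorb its integral variables into the fixed vector $w_0$. Define

$$g(U)=\max\{d_e+\beta_e+x_e:e\in\bar E\cap\delta(U)\}-w_0[U],$$

where an empty maximum is zero. This is a pairwise connectivity requirement minus a nonnegative cut function, so it is weakly supermodular.

We use the uncrossing lemma of Jain [9]: if a positive vector covers a weakly supermodular function, then the cut vectors of a laminar family of tight sets span those of all tight sets. Its proof does not use integrality of the function. Since our solution is basic, the number of fractional variables equals the dimension of this span.

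A cut vector depends only on the intersection of its set with the $\nu$ given nodes. These intersections form a laminar family, which has fewer than $2\nu$ distinct nonempty members. ∎

**Proof of Lemma 6.3.**

Obtain $\tau_1$ by pruning a spanning tree of $T$. To construct $\tau_{j+1}$, first prune $\tau_j$ until all its leaves lie in $X_{j+1}$. Give the edges the weights used for distance in $\Gamma_j$.

Suppose that $u$ and $v$ violate (ii) in the current tree. Follow the tree path from $u$ toward $v$, stopping at $v$ or at the first key node. This subpath has weight at least $16s_j$. Delete its edges and interior nodes, and add a shortest $u$–$v$ path of $\Gamma_j$. The result is connected and contains $X_{j+1}$. Extract a spanning tree and prune it.

The exchange reduces the total weight by at least $8s_j$. It also reduces the sum of $\min\{\text{weight},16s_j\}$ over the tree edges by at least $8s_j$. Hence there are at most $2n$ exchanges, after which (ii) holds.

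The final weight is at most $\operatorname{len}(\tau_j)$, that is,

$$\operatorname{len}(\tau_{j+1})+\operatorname{len}(K_j)\le\operatorname{len}(\tau_j).$$

Summing gives $\sum_j\operatorname{len}(K_j)\le\operatorname{len}(\tau_1)\le2W$. The sets $T,F_1,\dots,F_J$ are disjoint, so an edge that leaves the tree never returns. Every edge leaves eventually. This proves (i). ∎

**Proof of Lemma 6.4.**

Write $s=s_j$. Divide the interior nodes of each strand of $\tau_{j+1}$ into consecutive *blocks*. Start a new block at the first node whose distance along the strand from the start of the current block exceeds $s$. Each key node forms a block by itself.

A block is a path of length at most $s$, and a subpath of a strand of weight $O(s)$ meets $O(1)$ blocks. Call a block *active* if an end of a transversal edge projects into it. Let $\nu=\nu_j$ be the number of active blocks.

*Counting the active blocks.* The nodes that are not deep occupy $O(|X_{j+1}|)$ blocks.

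Call a bush *large* if its length exceeds $s$. In each large bush choose a maximal set of *centers* whose pairwise distances in the bush exceed $s$. A closed walk that traverses each bush edge twice shows that there are at most $2\operatorname{len}(R_j)/s$ centers in all.

Consider a transversal edge whose ends project to $u$ and $v$, where $u$ is deep. If neither bush were large, $u$ and $v$ would be within distance $s+2s+s$ in $\Gamma_j$. Lemma 6.3(ii) would then make the edge aligned. Therefore $u$ is within $3s$ of a large bush, and within $4s$ of a center.

By Lemma 6.3(ii), all deep nodes within $4s$ of one center lie on a single strand, less than $16s$ apart. They occupy $O(1)$ blocks. Thus

$$\nu_js_j=O\big(s_j|X_{j+1}|+\operatorname{len}(R_j)\big).$$

We have $|X_{j+1}|\le1+2\sum_{i>j}|F_i|$. By (6.2), $\sum_js_j\le2s_J\le4W$. Furthermore,

$$\sum_js_j\sum_{i>j}|F_i|\le\sum_i|F_i|\,\frac{2s_i}{\Lambda}\le\frac{4\operatorname{len}(F)}{\Lambda}.$$

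Together with Lemma 6.3(i), these estimates prove (iii).

*Constructing $H_j$.* The active blocks and their bushes form a forest with $\nu$ components. This forest contains no transversal edge. Add a maximal set $B$ of transversal edges that keeps it a forest, so that $|B|\le\nu$. Every other transversal edge $f$ closes a unique cycle $C_f$ in the enlarged forest.

Mark the ends of the active blocks and the projections of the ends of the edges in $B$. There are at most $4\nu$ marks, and they divide the active blocks into at most $4\nu$ intervals. For each interval and each of its two ends, consider the cycles $C_f$ that contain that end. If there are any, select one that contains the longest portion of the interval starting there.

Let $H_j$ be the union of the selected cycles. It uses only bush edges, active blocks, edges of $B$, and at most $8\nu$ other transversal edges. This proves (ii).

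Now suppose that an end of a transversal edge $f$ projects to an unmarked node $u$. Then $f\notin B$, and $u$ is interior to an interval. The other end of $f$ projects outside this block, since $f$ is not aligned.

No edge of $B$ touches a bush at an interior node of the interval. Hence $C_f$ passes through $u$ and follows the interval to one of its ends. The cycle selected for that end also reaches $u$. So every end of a transversal edge is connected in $H_j\cup R_j$ to a marked node, which proves (i). ∎

**Proof of Lemma 6.5.**

Suppose that $U$ cuts $q$ path links and $q'$ bush links. Then $\Delta_S[U]=q+q'-1$ if $q$ is odd, and $\Delta_S[U]=q+q'$ if $q$ is even. In either case it is nonnegative.

If $\Delta_S[U]=0$, then $q'=0$ and $q\le1$. The cut either leaves the nodes of $Q$ together or splits them as some $U_p$ does. In both cases $\eta[U]=\lambda_\eta[U]$.

If $\Delta_S[U]>0$, then $\Delta_S[U]\ge(q+q')/2$. Since $|\eta[U_p]|\le\gamma$ for each path link $p$,

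$$|\eta[U]-\lambda_\eta[U]|\le\gamma(q+q')+\gamma q\le4\gamma\,\Delta_S[U].$$

The lemma follows. ∎

**Proof of Lemma 6.6.**

*The shifts.* We find $u$ by starting from $\rho$ and lowering each coordinate in turn as far as possible. By minimality, each edge $f$ with $u_f>0$ uses a path link $p$ whose constraint is tight. Such a link satisfies $u(\mathcal A_p)\le64$.

Consider a node $v$ of $Q$ on $S$. If $u_f>0$ and the path of $f$ contains $v$, then that path contains the nearest tight link on at least one side of $v$. These edges therefore have total $u$-value at most 128.

If such a path uses a bush link, it also passes through the node of $S$ at that bush. So the paths through any one link of $Q$ have total $u$-value at most 128. This justifies $\gamma=128$ in Step 1.

*Safety and progress.* The pieces are disjoint. Inequality (6.3) and the bound of 16 on small pieces justify $\gamma=32$ in Step 2.

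The three compensations use $4(128+32+32)=768$ units of the reserve, which is at least $808$. Each adds at least $3\gamma$ to every link of $Q$. The state thus stays nonnegative, and Lemmas 6.2 and 6.5 keep it safe.

A piece with $m\ge16$ fractional edges retains at most $m/8+2\le m/4$ of them. A smaller piece retains none.

*The invariant.* After Step 3, every bush link has reserve $M+\theta_S$. A path link $p$ has reserve $M+\theta_S-\lambda(p)$, where $\lambda(p)$ is the sum of $\eta[U_p]$ over the three changes.

Suppose that the direction was upward. Step 1 contributes $u(\mathcal A_p)\in[0,128]$ to $\lambda(p)$. If $p$ lies in no piece, Step 2 contributes zero. If $p$ lies in a piece, Step 2 contributes at most 64 in absolute value. In that case some $f\in\mathcal A_p$ has $u_f<\rho_f$, so $u(\mathcal A_p)<\rho(\mathcal A_p)$, and the constraint for $p$ forces $u(\mathcal A_p)\ge64$.

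Hence $0\le\lambda(p)\le192$. Since $0\le\theta_S\le192$, we obtain $|\theta_S-\lambda(p)|\le192$. The downward case is symmetric. The trees $Q$ for different strands share no links, so the invariant and the bound on $K_j$ follow.

*The price.* By Lemma 6.5, the work on $S$ raises the price by $O(\ell(\Delta_S))$. Let $L_j$ be the sum of $\ell(\langle S'\rangle)$ over the strands $S'$ of $\tau_j$. Summing over the strands $S$ of $\tau_{j+1}$ gives

$$\sum_S\ell(\Delta_S)\le L_j+\operatorname{len}(K_j)-L_{j+1}.$$

For any path $S'$ we have $\ell(\langle S'\rangle)\le\ell(\chi(S'))\le\operatorname{len}(S')$. The sum over all levels therefore telescopes to at most

$$L_1+\sum_j\operatorname{len}(K_j)\le4W.$$

The strands that receive a new reserve $M$ lie in $R_j$. Their total price over all levels is at most $4MW$. ∎

**Proof of Proposition 6.7.**

The invariant holds initially because $\tau_{J+1}$ has no strands. At level $j$, Module T raises the price by at most

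$$128\big(\operatorname{len}(H_j)+\operatorname{len}(R_j)\big)+8\nu_js_j.$$

Spreading the final reserves along $\tau_1$ decreases no cut value and raises the price by $O(W)$. By Lemmas 6.3, 6.4 and 6.6, the total increase in price is $O(W+\operatorname{len}(F)/\Lambda)$.

The final state is $\beta+z+a+h$. Here $z=x$ outside $F$, $\lfloor x\rfloor\le z\le\lceil x\rceil$, and $h=64\sum_j\chi(H_j)$. The vector $a$ is supported on $R$. Each edge of $R$ receives 64 units from Module T, at the one level whose $R_j$ contains it. It also receives at most 1192 units of reserve, once.

Apply Lemma 6.1 with $A=1256$. Since costs do not exceed lengths, $c(R)\le4W$ and $c(h)=O(W+\operatorname{len}(F)/\Lambda)$. The vector $x'-z$ is integral and supported on $T\cup F$. ∎

**Proof of Theorem 5.1.**

*The bound independent of $n$.* Consider Steps 2–5 of the algorithm, in the scaled instance. The current point is always supported on $E^*\cup T$, so $F^0\subseteq E^*\setminus T$. Step 2 costs at most $W$.

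Since $2^t\ge\operatorname{len}(F^0)/W$, each sweep costs $O(W)$. A pass leaves at most one quarter of each level fractional, and lengths within a level differ by less than a factor of two. Each pass therefore at least halves the total length of the fractional edges. After $t$ passes that length is at most $W$.

We also have $\operatorname{len}(F^0)\le c(F^0)+W$. Hence Steps 2–5 cost

$$O(t^2W)=O\big(W\log^2(2+c(F^0)/W)\big).$$

Let $x^i$ be the unscaled point before iteration $i$, and let $x^0$ be the output. The coordinates of $x^i$ are multiples of $2^{-i}$. Every fractional coordinate of $2^{i-1}x^i$ is thus at least $1/2$, which gives $c(F^0)\le2^ic(x^i)$. With $\kappa_i=2+c(x^i)/W$, we obtain

$$\kappa_{i-1}\le\kappa_i+O\big(2^{-i}(i+\log\kappa_i)^2\big).\tag{A.1}$$

In particular, $\kappa_{i-1}\le\kappa_i(1+O(i^22^{-i}))$. The product of these factors is bounded, so $\kappa_i=O(\kappa_I)$ for all $i$. Summing (A.1) now gives $\kappa_0\le\kappa_I+O(\log^2\kappa_I)$. Since $c(x^I)\le LP+W$, the point $x^0\in Y$ satisfies

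$$c(x^0)\le LP+O\big(W\log^2(2+LP/W)\big).$$

*The other two bounds.* Start from the state $x^*+\beta$, and apply Lemma 6.2 to the fractional parts of $x^*$. At most $2n$ fractional edges remain. If all costs are equal, apply Lemma 6.1 with $a=h=0$ and round up. This costs $O(W)$, because $T$ has at least $n-1$ edges.

For general costs, repeat the grouping step with a spanning tree of $T$, using the compensation $32\chi(T)$. Each step reduces $m$ fractional edges to at most $m/8+2$, and raises the price by $O(W)$. After $O(\log n)$ steps at most two remain. Rounding them up raises the price by at most $2W$, by (6.2). Lemma 6.1, with $R=T$, $h=0$ and an integer $A=O(\log n)$, gives an integer solution of cost $LP+O(W\log n)$. We return the cheapest of the solutions found.

*Running time.* Minimum cut computations separate the constraints of all the linear programs. The ellipsoid method therefore finds basic optimal solutions, and a dual solution with polynomial support, in polynomial time [7]. The numbers $I$, $t$ and $J$ are polynomial in the input size.

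Each use of Lemma 6.2 multiplies the common denominator of the state by at most the determinant of a $0$–$1$ matrix of order at most $|E|$. The other steps of a sweep introduce no new denominators. All encoding lengths thus remain polynomial. ∎

**Proof of Corollary 5.2.**

For $K\ge0$ and $0<\varepsilon'\le1$, we have

$$\log(2+K)\le\log(2/\varepsilon')+\log(1+\varepsilon'K),\qquad \log^2(1+\varepsilon'K)=O(\varepsilon'K).$$

Take $\varepsilon'$ to be a small constant multiple of $\varepsilon$. For every nonnegative rational $c$, Theorem 5.1 then gives

$$\min_{y\in Y}c(y)\le(1+\varepsilon)c(x)+C\log^2(1/\varepsilon)\,c(T).$$

This also holds when $c(T)=0$. The set $\operatorname{conv}(Y)$ is a rational polyhedron with recession cone $\mathbb R_+^E$. It is therefore defined by inequalities with nonnegative rational coefficients, and the stated point satisfies all of them. ∎

**Proof of Theorem 5.3.**

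We first reduce to the case in which the protected edges span the graph. Let $N'$ be the set of their ends. Form an instance on $N'$ that keeps the protected edges. For each pair of nodes in $N'$ joined by a path of unprotected edges, add an unprotected edge whose cost is that of the cheapest such path. These paths survive every failure, so an integer solution of the new instance gives one of the old instance at the same cost.

The new relaxation has value at most $LP$. To see this, scale $x^*$ to even integers and regard it as an Eulerian multigraph. By Lovász's theorem [15], the edges at a node of such a graph can be split off in pairs while preserving the edge-connectivity between every two other nodes. Split off all nodes outside $N'$. The protected edges are unchanged, and so are the connectivities between their ends. Hence (3.1) still holds after rescaling, and the cost has not increased.

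Now assume that the protected edges span the graph. We use Jain's theorem [9]: if $v\in[0,1]^E$ satisfies the cut constraints for given integer pairwise connectivity requirements, then a subgraph that meets those requirements and costs at most $2c(v)$ can be found in polynomial time.

Every cut contains a protected edge, so $v=\min\{1,x^*/D\}$ has value at least 1 on every cut. This gives a spanning tree of cost at most $2LP/D$.

Next give the tree edges cost zero and value 1, and require two edge-disjoint paths between the ends of each protected tree edge. A cut containing two tree edges already meets this requirement. If a cut contains exactly one tree edge $e$, and $e$ is protected, then (3.1) gives $v$-value at least 1 on its other edges. A second application of Jain's theorem thus completes the tree to a backbone of cost

$$W\le4LP/D.$$

If $W=0$ we are done. Otherwise put $K=LP/W\ge D/4$. Theorem 5.1 gives relative error

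$$O\left(\frac{\min\{\log n,\ \log^2(2+K)\}}{K}\right)=O\left(\frac{\min\{\log n,\ \log^2D\}}{D}\right).$$

With equal costs and spanning protected edges, the reduction is unnecessary and the relative error is $O(1/K)=O(1/D)$.

Finally, the general ratio $\alpha$ holds for every nonnegative rational cost vector. The argument used for Corollary 5.2 then gives $\alpha P\subseteq\operatorname{conv}(Y)$. ∎

## References

[1] A. Balakrishnan, T. Magnanti, J. Sokol, and Y. Wang. Modeling and solving the single facility line restoration problem. Working Paper OR 327-98, MIT, 1998. Journal version: Spare-capacity assignment for line restoration using a single-facility type. *Operations Research*, 50(4):617–635, 2002.

[2] D. Bienstock and G. Muratore. Strong inequalities for capacitated survivable network design problems. *Mathematical Programming*, 89:127–147, 2000.

[3] S. Chechik and C. Wulff-Nilsen. Near-optimal light spanners. *Proc. SODA*, 2016.

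[4] C. Chekuri, A. Gupta, A. Kumar, J. Naor, and D. Raz. Building edge-failure resilient networks. *Algorithmica*, 43:17–41, 2005.

[5] C. Chekuri, S. Khanna, and F. B. Shepherd. The all-or-nothing multicommodity flow problem. *Proc. STOC*, 2004.

[6] H. Gabow, M. Goemans, É. Tardos, and D. Williamson. Approximating the smallest $k$-edge connected spanning subgraph by LP-rounding. *Networks*, 53:345–357, 2009.

[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[8] D. E. Hershkowitz, N. Klein, and R. Zenklusen. Ghost value augmentation for $k$-edge-connectivity. arXiv:2311.09941, 2024.

[9] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21:39–60, 2001.

[10] D. Karger. Random sampling in cut, flow, and network design problems. *Mathematics of Operations Research*, 24(2):383–413, 1999.

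[11] A. Karlin, N. Klein, S. Oveis Gharan, and X. Zhang. An improved approximation algorithm for the minimum $k$-edge connected multi-subgraph problem. *Proc. STOC*, 2022.

[12] N. Karmarkar and R. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. *Proc. FOCS*, 1982.

[13] N. Kumar and C. Swamy. Almost tight additive guarantees for $k$-edge-connectivity. arXiv:2506.20906, 2025.

[14] H. Le and S. Solomon. A unified framework for light spanners. *Proc. STOC*, 2023.

[15] L. Lovász. On some connectivity properties of Eulerian graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 28:129–138, 1976.

[16] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7:151–160, 1986.

[17] T. Magnanti and Y. Wang. Polyhedral properties of the network restoration problem – with the convex hull of a special case. Working Paper OR 323-97, MIT, 1997.

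[18] H. Sakauchi, Y. Nishimura, and S. Hasegawa. A self-healing network with an economical spare-channel assignment. *Proc. Globecom*, 438–443, 1990.
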